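# Sparse Estimation with Interactions in Polynomial Time: An Adaptive Estimator and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Gaussian linear regression with known noise level, $p$ covariates, $r_1$ non-zero main effects and $r_2$ non-zero two-way interactions. Ye and Yang (2018) showed that, under a sparse Riesz condition, the minimax rate is $n^{-1}\{r_1\log(ep/r_1)+r_2\log(eK/r_2)\}$. Here $K=r_1^2$, $r_1p$ or $p^2$ under strong, weak or no heredity. Their estimator searches all subsets. We determine how much of this rate survives in polynomial time. (i) One adaptive polynomial-time estimator attains the formula with $K=r_1^2\vee p$, $r_1p$ and $p^2$, respectively. It needs the sparse Riesz condition at a constant multiple of the sparsity, strengthened by logarithmic factors in a narrow range of parameters. In particular, it is minimax under strong heredity once $r_1\ge\sqrt p$, where it gains up to a factor $\log p$ over existing guarantees. (ii) For well-conditioned designs, $r_1^2\vee p$ cannot be improved by polynomial-time estimators with exponential deviation bounds, assuming a planted clique hypothesis that allows vanishing edge density. We also prove an unconditional lower bound for polynomial estimators. (iii) For random sign designs with known $r_1\ge\sqrt p\log^2p$ and $r_2\asymp r_1^2$, a constant number of observations per parameter suffices in polynomial time.

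**Keywords:** minimax rate, heredity condition, semidefinite relaxation, computational lower bound, adaptive estimation.

## 1. Introduction

A regression on $p$ covariates has about $p^2/2$ possible two-way interactions. The usual way to cope with this number is to assume heredity (Nelder, 1977; Hamada and Wu, 1992; Chipman, 1996). An interaction may be active only if both of its main effects are active (strong heredity), or only if at least one is (weak heredity).

Ye and Yang (2018) measured the statistical value of these assumptions. Each interaction costs $\log(eK/r_2)$, where $K$ counts the interactions that are eligible once the main effects are given. If a fixed fraction of the pairs among the active covariates interact, strong heredity lowers this cost to a constant. Their estimator applies the ABC criterion of Yang (1999) to all subsets, and they point out that it may be impractical for large $p$.

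Many tractable methods enforce heredity, including those of Yuan, Joseph and Zou (2009), Radchenko and James (2010) and Bien, Taylor and Tibshirani (2013). Their theory has not captured the saving just described. The bound of She, Wang and Jiang (2018) for hierarchical group penalties is of order $(r_1+r_2)\log p/n$, the same as for the Lasso; see also Zhao and Leng (2016). Slope attains the rate that ignores heredity (Bellec, Lecué and Tsybakov, 2018).

The same logarithm appears in related problems. For a matrix supported on an unknown submatrix, entrywise thresholding is optimal in Frobenius norm only up to a logarithmic factor (Ma and Wu, 2015). Spectral localization (Cai, Liang and Rakhlin, 2017) uses a constant signal on the submatrix, whereas interaction coefficients have arbitrary signs, sizes and rank. Approximate model-based recovery (Hegde, Indyk and Schmidt, 2015) needs a so-called head projection, which here is a densest subgraph problem (Foucart et al., 2020).

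We show that polynomial time has a rate of its own, obtained by one change in the formula of Ye and Yang.

| Heredity | $K$ with unlimited computation | $K$ attained in polynomial time |
|---|---|---|
| strong | $r_1^2$ | $r_1^2\vee p$ |
| weak | $r_1p$ | $r_1p$ |
| none | $p^2$ | $p^2$ |

The last column holds for correlated designs under the sparse Riesz assumptions of Section 3.1. It requires no lower bound on the non-zero coefficients, and no knowledge of $r_1$, $r_2$ or the heredity condition. The proof has two ingredients. The first turns a convex relaxation of the family of supports into an estimator. The relaxation has to be accurate only on the noise, so no worst-case approximation of densest subgraphs is needed. The second is a spectral bound for a nonlinear transform of the correlated noise.

The matching lower bounds concern well-conditioned designs and are conditional. For $r_2\asymp r_1^2$ and $r_1\ge\log p$, the planted clique hypothesis at fixed edge densities implies that the minimax rate, with exponential deviation bounds, is attainable in polynomial time exactly when $r_1$ is at least of order $\sqrt p$. The full formula uses a stronger hypothesis with vanishing density.

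Section 2 fixes notation. Section 3 treats strong heredity, and Section 4 the other two conditions. Section 5 compares the rates. Section 6 covers random designs with too few observations for the sparse Riesz condition, and Section 7 gives the adaptive estimator. Proofs are in the Appendix.

## 2. Preliminaries

**Model Setup.** We observe
$$\mathbf Y=\mathbf Z\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),$$
with $\sigma$ known. The columns of $\mathbf Z$ are the covariates $\mathbf x_1,\dots,\mathbf x_p$, where $p\ge3$, and their entrywise products $\mathbf x_i\circ\mathbf x_j$, $i<j$. They are indexed by $J=\{1,\dots,p\}\cup\{ij:i<j\}$, and we identify $ji$ with $ij$. The main-effect and interaction parts of a vector are $\beta^{(1)}$ and $\beta^{(2)}$. The design is fixed except in Section 6.

**Loss Function.** The loss is $\mathsf L=n^{-1}\|\mathbf Z(\hat\beta-\beta)\|^2$, where $\|\cdot\|$ denotes the Euclidean or operator norm. Put
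$$A=\mathbf Z/\sqrt n,\qquad \theta=\sqrt n\,\beta/\sigma,\qquad y=\mathbf Y/\sigma .$$
Then $y=A\theta+\varepsilon$ and $\mathsf L=(\sigma^2/n)\|A(\hat\theta-\theta)\|^2$.

**Heredity Conditions.** For $\mathcal S\in\{\text{strong},\text{weak},\text{no}\}$, let $B(r_1,r_2;\mathcal S)$ be the set of $\beta$ that obey $\mathcal S$ and have $\|\beta^{(1)}\|_0\le r_1$ and $\|\beta^{(2)}\|_0\le r_2$. We take $2\le r_1\le p$ and $r_2\ge1$. We also take $r_2$ no larger than the number of interactions that $\mathcal S$ permits, so $r_2\le\binom{r_1}2$ under strong heredity.

**Rates.** Let $K_{\mathcal S}(k)=k^2$, $kp$, $p^2$ in the three cases, and define
$$\Psi(K)=r_1\log\frac{ep}{r_1}+r_2\log\frac{eK}{r_2}.$$
All parameters may depend on $n$. The symbols $\preceq$, $\succeq$ and $\asymp$ denote comparisons up to constants.

An estimator *attains $R\ge1$ in expectation* over a class if $\sup_\beta E\mathsf L\preceq\sigma^2R/n$. It *attains $R$ in deviation* if, for a constant $C$,
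$$\sup_\beta P\Big(\mathsf L>\frac{C\sigma^2}{n}(R+x)\Big)\le2e^{-x}\qquad\text{for all }x>0. \tag{2.1}$$
The second property implies the first.

Ye and Yang (2018, Theorems 3.1, 4.1 and 4.2) proved that the minimax risk over $B(r_1,r_2;\mathcal S)$ is of order $\sigma^2\Psi(K_{\mathcal S}(r_1))/n$, under the condition SRC$(2r_1,2r_2)$ defined below. Exhaustive search attains this rate in deviation as well, by Lemma 4.

## 3. Polynomial-Time Rate of Convergence under Strong Heredity

### 3.1 Assumptions

The sparse Riesz condition SRC$(l_1,l_2)$ (Zhang and Huang, 2008) says that, for constants $0<b_1\le b_2$,
$$b_1\|u\|\le\|Au\|\le b_2\|u\|\qquad\text{whenever }\|u^{(1)}\|_0\le l_1,\ \|u^{(2)}\|_0\le l_2. \tag{3.1}$$

**Assumption A.** SRC$(ar_1,ar_2)$ holds for an integer $a\ge(400b_2/b_1)^2$, and $n\ge2/b_1$.

We call $(r_1,r_2)$ *critical* if $r_2>p/\log p$ and $r_1^2<p\log^2p$. In this case both $r_1^2$ and $r_2$ equal $p$ up to logarithms. The next assumption is used only there.

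**Assumption B.** If $(r_1,r_2)$ is critical, the upper inequality in (3.1) also holds with $(l_1,l_2)=(0,\lceil r_2\log^3p\rceil)$.

For independent random sign covariates, both assumptions hold with high probability once $n\ge C(r_1+r_2)\log^7p$ (Rudelson and Vershynin, 2008).

### 3.2 The Estimator

For integers $k,s\ge1$, define three compact convex sets of fractional supports:
$$\begin{aligned}
\mathcal W_{\rm no}&=\Big\{w\in[0,1]^J:\ \sum_iw_i\le k,\ \sum_{i<j}w_{ij}\le s\Big\},\\
\mathcal W_{\rm weak}&=\{w\in\mathcal W_{\rm no}:\ w_{ij}\le w_i+w_j\text{ for all }i<j\},\\
\mathcal W_{\rm strong}&=\{w\in\mathcal W_{\rm no}:\ \text{for some }M\in\mathcal M,\ w_{ij}\le w_i\wedge w_j\wedge M_{ij}\text{ for all }i<j\}.
\end{aligned}$$
Here $\mathcal M$ is the set of positive semidefinite $p\times p$ matrices with $\operatorname{tr}M\le k$ and $\sum_{i\ne j}M_{ij}\le k^2$.

The set $\mathcal W=\mathcal W_{\mathcal S}$ contains the indicator of the support of every $\beta\in B(k,s;\mathcal S)$. For strong heredity, take $M=\mathbf 1_T\mathbf 1_T^\top$, where $T$ is the set of active main effects. Following Micchelli, Morales and Pontil (2013), we associate with $\mathcal W$ the norm
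$$\Omega(u)=\min_{w\in\mathcal W}\Big(\sum_{c\in J}u_c^2/w_c\Big)^{1/2},\qquad 0/0=0 .$$
It is a norm because $(u,w)\mapsto u^2/w$ is jointly convex.

The **run** $(\mathcal S,k,s)$ starts from $\theta^0=0$, $I^0=\emptyset$ and $R_0=n(1+\|y\|)$. With $R_t=2^{-t}R_0$, it repeats the following steps while $R_t\ge1$.

1. Find $\gamma$ minimizing $\|y-A\gamma\|^2$ subject to $\Omega(\gamma-\theta^t)\le R_t$.
2. Find $w\in\mathcal W$ minimizing $\sum_c(1-w_c)\gamma_c^2$.
3. Set $I^{t+1}=\{i:w_i\ge\frac14\}\cup\{ij:w_{ij}\ge\frac12\}$. Let $\theta^{t+1}$ equal $\gamma$ on $I^{t+1}$ and zero elsewhere.

In Steps 1 and 2, any feasible point whose objective is within 1 of the minimum will do. Each model $I^t$ obeys $\mathcal S$ and has at most $4k$ main effects and $2s$ interactions. Halving a radius between rounding steps is a familiar device in sparse recovery; see, for example, Kelner et al. (2022).

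A model $I$ with label $\mathcal S$, $k_1$ main effects and $k_2$ interactions receives the descriptive complexity
$$C_I=k_1+k_2+3+\log\binom p{k_1}+\log\binom{K_{\mathcal S}(k_1)}{k_2}.$$
Let $P_I$ be the projection onto the columns in $I$. Among the models of the run, choose $\hat I$ to minimize the ABC-type criterion
$$\|y-P_Iy\|^2+12\,C_I, \tag{3.2}$$
and report the least squares fit on $\hat I$.

*Remark 1.* The procedure runs in polynomial time. The constraint $\Omega(u)\le1$ can be written as $u_c^2\le v_cw_c$, $v\ge0$, $\sum_c v_c\le1$, $w\in\mathcal W$. In the variables $(u,v,w,M)$ this is a bounded semidefinite feasible set. It contains a ball of radius $p^{-O(1)}$ around the point
$$u=0,\quad v_c=p^{-3},\quad w_i=M_{ii}=p^{-2},\quad M_{ij}=p^{-4},\quad w_{ij}=p^{-5}.$$
The ellipsoid method therefore solves both steps to the stated accuracy in polynomial time (Grötschel, Lovász and Schrijver, 1988). There are at most $1+\log_2R_0$ iterations. We make no claim about practical speed.

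### 3.3 Upper Bound

**Theorem 3.1.** *Under Assumptions A and B, the estimator from the run $(\mathrm{strong},r_1,r_2)$ attains*
$$\Psi(r_1^2\vee p)=r_1\log\frac{ep}{r_1}+r_2\log\frac{e(r_1^2\vee p)}{r_2}$$
*in deviation over $B(r_1,r_2;\mathrm{strong})$. The constant in (2.1) depends only on $b_1$ and $b_2$. In particular, the estimator is minimax rate optimal when $r_1\succeq\sqrt p$.*

*Under Assumption A alone, the bound holds with $r_2\log\log p$ added in the critical case.*

### 3.4 Lower Bounds

The planted clique problem $(N,k,q)$ asks us to distinguish an Erdős–Rényi graph $G(N,q)$ from the same graph with a clique added on $k$ uniformly chosen vertices. Call a sequence of these problems, with $N\to\infty$, *hard* if no randomized polynomial-time test has error probabilities summing to at most $1/2$ for all large $N$. Tests may use advice of polynomial size, which for us is the design and the parameters. As in Brennan, Bresler and Huleihel (2018), they may use real arithmetic and sample from explicit univariate densities.

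**(PC)** Every sequence with $q\in(0,\frac12]$ fixed and $k=o(\sqrt N)$ is hard.

**(PC+)** Every sequence with $q\le\frac12$, $k=o(\sqrt N)$ and $\log(1/q)=o(\log(N/k^2))$ is hard.

Hypothesis (PC) is of the type used by Hajek, Wu and Xu (2015). Hypothesis (PC+) is stronger, and we do not derive it from (PC). It describes the range where the standard attack takes superpolynomial time. That attack guesses $t$ clique vertices, with $Nq^t\le k^2$, and applies the spectral method of Alon, Krivelevich and Sudakov (1998) to their common neighbours.

The lower bounds use the following condition on the design.

**Condition $D_N$.** There are $N\ge r_1$ covariates such that $b_1\|u\|\le\|Au\|\le b_2\|u\|$ for every $u$ supported on their $\binom N2$ interactions.

**Theorem 3.2.** *Suppose that $D_N$ holds with $N\to\infty$, $n+p\le N^{O(1)}$ and $r_2=o(N)$. Consider any randomized polynomial-time estimator over $B(r_1,r_2;\mathrm{strong})$.*

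*(a) Under (PC), if it attains $R$ in deviation, then $R/r_2\to\infty$.*

*(b) Under (PC+), if it attains $R$ in deviation, then $R\succeq r_2\log(N/r_2)$.*

*(c) Under (PC+), if it attains $R$ in expectation and $r_2\le N^{1-\delta}$ for a fixed $\delta>0$, then $R\succeq r_2\log N$.*

**Corollary 3.3.** *Suppose that $p\to\infty$, $n\le p^{O(1)}$, and all eigenvalues of $\mathbf Z^\top\mathbf Z/n$ lie in $[b_1^2,b_2^2]$. Assume strong heredity.*

*(i) Under (PC), if $r_2\asymp r_1^2$ and $r_1\ge\log p$, the minimax rate is attainable in deviation in polynomial time if and only if $r_1\succeq\sqrt p$.*

*(ii) Under (PC+), the best rate attainable in deviation in polynomial time is $\Psi(r_1^2\vee p)$, for all $r_1$ and $r_2$. It is also the best rate in expectation if $r_2\le p^{1-\delta}$ or $r_1\succeq\sqrt p$.*

The next bound uses no hypothesis, but applies only to polynomial estimators.

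**Theorem 3.4.** *Suppose that $D_N$ holds and $\ell=\log(N/(4r_2))>0$. Let $D\ge1$ and $\mu=\ell/\sqrt{2D}$. If every fitted value of an estimator is a polynomial of degree at most $D$ in $\mathbf Y$, then*
$$\sup_\beta E\mathsf L\ \ge\ \frac{b_1^2}{48\,b_2^2}\cdot\frac{\sigma^2r_2\,\ell^2}{nD}.$$
*The supremum is over $\beta\in B(r_1,r_2;\mathrm{strong})$ with $\|\beta\|_\infty\le\sigma\mu/(b_2\sqrt n)$.*

*Remark 2.* Degree $D\asymp\log N$ is a common heuristic proxy for polynomial time (Kunisky, Wein and Bandeira, 2022; Schramm and Wein, 2022). At this degree, Theorem 3.4 gives the same order as Theorem 3.2(c).

*Remark 3.* Condition $D_N$ allows $p\gg n$. Random sign designs satisfy it with high probability when $n\ge CN^2\log N$. We do not claim a computational lower bound for every design that satisfies the sparse Riesz condition.

## 4. Polynomial-Time Rate of Convergence under Weak Heredity and No Heredity

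For the other two conditions, restricting the computation costs nothing in the rate.

**Theorem 4.1.** *Under Assumption A, for $\mathcal S\in\{\mathrm{weak},\mathrm{no}\}$, the estimator from the run $(\mathcal S,r_1,r_2)$ attains the minimax rate $\Psi(K_{\mathcal S}(r_1))$ in deviation over $B(r_1,r_2;\mathcal S)$. The constant depends only on $b_1$ and $b_2$.*

The case of no heredity is close to known results for Slope. Weak heredity is related to double sparse regression (Cai, Zhang and Zhou, 2022), but with overlapping groups. We need both cases for adaptation.

## 5. Comparisons and Insights

### 5.1 Detailed Rates

Write $\log_+x=\max(\log x,0)$. Then
$$\Psi(r_1^2\vee p)\asymp\Psi(r_1^2)+r_2\log_+(p/r_2). \tag{5.1}$$
In the setting of Corollary 3.3(ii), the last term is the price of computation.

**Scenario 1: $r_2\preceq r_1$, or $r_2\le r_1^2p^{-\delta}$.** The last term of (5.1) is absorbed, so Theorem 3.1 gives the minimax rate.

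**Scenario 2: $r_2\asymp r_1^2$ and $\log p\le r_1\le p^{1/2-\delta}$.** The minimax risk is of order $\sigma^2r_2/n$. The polynomial-time rate is $\sigma^2r_2\log p/n$, the same as without heredity.

**Scenario 3: $r_2\asymp r_1^2$ and $\sqrt p\le r_1\le p^{1-\delta}$.** Theorem 3.1 gives $\sigma^2r_2/n$, the order achieved by least squares on the true support. The minimax rates under weak and no heredity are larger by a factor $\log p$. So are the guarantees for the Lasso, Slope and hierarchical penalties cited in Section 1.

### 5.2 Implications

1. When $r_2\le\binom{r_1}2$, strong heredity can improve the minimax rate by at most a factor of order $\log p$. Ye and Yang exhibit this gain at $r_1\asymp\log p$. In the setting of Corollary 3.3(ii), polynomial-time estimators obtain none of it there. They obtain all of it in Scenario 3.

2. The transition is gradual. If $r_2\asymp r_1^2=p/L$ with $L\ge1$, the rate in Theorem 3.1 is $r_2\log(eL)$.

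3. The gain in Scenario 3 does not come from screening main effects. These may be arbitrarily small, so that only the interactions carry information about the active covariates.

## 6. Extension to Random Designs with Few Observations

By a volume argument, the sparse Riesz condition forces $n\succeq r_2\log(ep^2/r_2)$. That is already the sample size needed without heredity. For random designs we can drop the condition and save the logarithm in the sample size too.

**Theorem 6.1.** *There are absolute constants $C_1,C_2$ with the following property. Let the entries of the covariates be independent uniform signs, independent of the noise. Suppose that*
$$r_1\ge\sqrt p\,\log^2p,\qquad n\ge C_1\Psi(r_1^2).$$
*Stop the run $(\mathrm{strong},r_1,r_2)$ at the first $t$ with $R_t^2<C_2\Psi(r_1^2)$, and put $\hat\beta=\sigma\theta^t/\sqrt n$. Then, for each $\beta\in B(r_1,r_2;\mathrm{strong})$, with probability at least $0.9$,*
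$$\|\hat\beta-\beta\|^2\le C_2\,\sigma^2\Psi(r_1^2)/n .$$

The left side equals the mean squared error of the fitted function at a new design point. If $r_2\asymp r_1^2$, then $\Psi(r_1^2)\asymp r_2$, so a constant number of observations per parameter is enough.

## 7. Adaptation in Polynomial Time

Carry out the runs $(\mathcal S,k,s)$ for all three heredity conditions, all $k\le p$ and all $s\le\binom p2$. Pool their labelled models, minimize (3.2) over the pooled list, and report the least squares fit. There are at most $3p^3$ runs, and the procedure uses only $\mathbf Z$, $\mathbf Y$ and $\sigma$.

**Theorem 7.1.** *This polynomial-time estimator satisfies the conclusions of Theorems 3.1 and 4.1 simultaneously for all $(\mathcal S,r_1,r_2)$ for which their assumptions hold.*

Under our assumptions, the exhaustive search of Ye and Yang can thus be replaced by a list of polynomial length. The only loss is the last term of (5.1), and only under strong heredity.

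## Appendix A. Proofs of Theorems 3.1, 4.1 and 7.1

Write $k=r_1$ and $s=r_2$, fix $\mathcal S$, and consider the run $(\mathcal S,k,s)$. Put $\xi=A^\top\varepsilon$. The Cauchy–Schwarz inequality and $w\le1$ give
$$\|u\|\le\Omega(u),\qquad\|u^{(1)}\|_1\le\sqrt k\,\Omega(u),\qquad\|u^{(2)}\|_1\le\sqrt s\,\Omega(u), \tag{A.1}$$
and
$$\Lambda:=\sup_{\Omega(u)\le1}\langle\xi,u\rangle=\max_{w\in\mathcal W}\Big(\sum_cw_c\xi_c^2\Big)^{1/2}. \tag{A.2}$$
Let $w^*\in\mathcal W$ be the indicator of the support of $\theta$. Using $w^*$ in the definition of $\Omega$ shows that $\Omega(\theta)=\|\theta\|$.

### A.1 The Iteration

**Lemma 1.** *Under Assumption A, every $u$ satisfies $\|Au\|\le2b_2\Omega(u)$ and, with $b=b_1$,*
$$\|u\|\le\|Au\|/b+\Omega(u)/100. \tag{A.3}$$

*Proof.* Sort the main effects of $u$ by decreasing magnitude and cut them into blocks of size $ak$. Do the same for the interactions, with blocks of size $as$. Let $u_{(j)}$, $j\ge0$, be the restriction of $u$ to the two $j$th blocks.

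Each entry of a block is bounded by the mean magnitude in the preceding block. Hence, by (A.1),
$$d:=\sum_{j\ge1}\|u_{(j)}\|\le\frac{\|u^{(1)}\|_1}{\sqrt{ak}}+\frac{\|u^{(2)}\|_1}{\sqrt{as}}\le\frac{2\Omega(u)}{\sqrt a}.$$
Applying (3.1) to each $u_{(j)}$ gives
$$b_1\|u\|-2b_2d\le\|Au\|\le b_2(\|u\|+d).$$
Both claims follow from $\sqrt a\ge400b_2/b_1$. ∎

**Lemma 2.** *Assume (A.3) for some $b>0$, and put $R_*=4900\Lambda/b^2+44/b+25$. If $\Omega(\theta^t-\theta)\le R_t$ and $R_t\ge R_*$, then $\Omega(\theta^{t+1}-\theta)\le R_t/2$.*

*Proof.* Let $\gamma$ and $w$ be the outputs of Steps 1 and 2, and set $\Delta=\gamma-\theta$. Then $\Omega(\Delta)\le2R_t$. Since $\theta$ is feasible in Step 1,
$$\|A\Delta\|^2\le2\langle\xi,\Delta\rangle+1\le4\Lambda R_t+1 .$$
By (A.3),
$$\|\Delta\|\le(2\sqrt{\Lambda R_t}+1)/b+R_t/50 .$$

Comparing $w$ with $w^*$ in Step 2 gives $\sum_c(1-w_c)\gamma_c^2\le\|\Delta\|^2+1$. Outside $I^{t+1}$ we have $1-w_c>1/2$. Therefore $\|\gamma-\theta^{t+1}\|^2\le2\|\Delta\|^2+2$, and
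$$\|\theta^{t+1}-\theta\|\le(1+\sqrt2)\|\Delta\|+\sqrt2 .$$

The point $(w+w^*)/2$ belongs to $\mathcal W$ and is at least $1/8$ on the support of $\theta^{t+1}-\theta$. This converts the Euclidean bound into a bound on $\Omega$:
$$\Omega(\theta^{t+1}-\theta)\le\sqrt8\,\|\theta^{t+1}-\theta\|\le7\|\Delta\|+4\le\frac{14\sqrt{\Lambda R_t}}b+\Big(\frac7b+4\Big)+0.14R_t .$$
When $R_t\ge R_*$, the first two terms are at most $0.2R_t$ and $0.16R_t$. ∎

### A.2 The Relaxation on the Noise

Let $K=k^2\vee p$, $kp$ or $p^2$ under strong, weak or no heredity.

**Lemma 3.** *Under the assumptions of Theorem 3.1 or 4.1, $E\Lambda^2\le Cb_2^2\Psi(K)$ for an absolute constant $C$. Without Assumption B, this holds with $s\log\log p$ added to $\Psi(K)$ in the critical case.*

We use two published inequalities.

* (Pisier, 1986.) Let $f$ be a continuously differentiable map from $\mathbb R^n$ to a finite-dimensional normed space, with derivative of polynomial growth. If $\varepsilon'$ is an independent copy of $\varepsilon$, then
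$$E\|f(\varepsilon)-Ef(\varepsilon)\|\le\tfrac\pi2E\|f'(\varepsilon)\varepsilon'\|. \tag{A.4}$$

* (Bandeira, Boedihardjo and van Handel, 2023, (1.2) and (1.11).) Let $G$ be a symmetric $p\times p$ matrix with centered, jointly Gaussian entries. Put $\varsigma(G)^2=\|EG^2\|$ and $v(G)^2=\sup_{\|U\|_F\le1}E\langle U,G\rangle^2$. Then
$$E\|G\|\preceq\min\big\{\varsigma(G)\sqrt{\log p},\ \ \varsigma(G)+v(G)\log^{3/2}p\big\}. \tag{A.5}$$

*Proof of Lemma 3.* Rescale so that $b_2=1$. Each $\xi_c$ then has variance at most 1. For $\rho\in(0,1]$, set
$$\tau^2=2\log(1/\rho),\qquad F_c=(|\xi_c|-\tau)_+^2 .$$
Then $\xi_c^2\le2\tau^2+2F_c$. With $\varphi$ the standard normal density,
$$EF_c\le2\int_0^\infty x^2\varphi(x+\tau)\,dx\le\rho .$$

*Step 1: unstructured coordinates.* Consider at most $N$ coordinates, with weights in $[0,1]$ summing to at most $r\le N$. The choice $\rho=r/N$ gives
$$E\max_w\sum_cw_c\xi_c^2\le2\tau^2r+2N\rho\le4r\log(eN/r).$$
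This handles the main effects in all cases, and the interactions under no heredity.

Put $L=K/s\ge1$. If $L\ge p^{1/8}$, the same bound handles the interactions under any heredity condition, because $\log(ep^2/s)\le16\log(eL)$. From now on, assume $L<p^{1/8}$. Since $K\ge p$, we have $p\le sL$ and $s>p^{7/8}$.

*Step 2: row sums.* Let $m\ge s$ be an integer such that the upper inequality in (3.1) holds for $m$ interactions. We can always take $m=s$. The block decomposition in Lemma 1 gives, for $g$ supported on interactions,
$$\|Ag\|^2\le2\|g\|^2+2\|g\|_1^2/m. \tag{A.6}$$
In particular, for each $j$ the submatrix with columns $\{ij:i\ne j\}$ has squared norm at most $\kappa:=2(1+p/m)\le4L$.

Let $H_j^2=\sum_{i\ne j}F_{ij}$. As a function of $\varepsilon$, $H_j$ is $\sqrt\kappa$-Lipschitz, and $EH_j^2\le p\rho$. Gaussian concentration yields
$$E\max_jH_j^2\preceq p\rho+\kappa\log p. \tag{A.7}$$

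*Step 3: weak heredity.* The constraint $w_{ij}\le w_i+w_j$ implies
$$\sum_{i<j}w_{ij}\xi_{ij}^2\le2\tau^2s+2k\max_jH_j^2 .$$
Take $\rho=1/L$. Then $kp\rho=s$ and $k\kappa\log p\le4sL^2(\log p)/p\preceq s$. By (A.7), the right side has expectation $O(s\log(eL))$.

*Step 4: strong heredity.* Regard $F=(F_{ij})$ as a symmetric matrix with zero diagonal. Let $M$ be the matrix associated with $w\in\mathcal W_{\rm strong}$. It is positive semidefinite and its off-diagonal entries are non-negative. Hence
$$\sum_{i<j}w_{ij}\xi_{ij}^2\le2\tau^2s+\langle M,F\rangle\le2\tau^2s+k^2\rho+k\|F-EF\|. \tag{A.8}$$

Put $\xi'=A^\top\varepsilon'$ and $d_{ij}=\operatorname{sign}(\xi_{ij})\sqrt{F_{ij}}$. Let $G_{ij}=d_{ij}\xi'_{ij}$ for $i\neq j$, and $G_{ii}=0$. By (A.4),
$$E\|F-EF\|\le\pi E\|G\|.$$
Given $\varepsilon$, the matrix $G$ is Gaussian. We bound its two conditional parameters, writing $E'$ for expectation over $\varepsilon'$.

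For a unit vector $x$, the bound on the submatrices in Step 2 gives
$$E'\|Gx\|^2=\sum_iE'\Big(\sum_{j\ne i}d_{ij}x_j\xi'_{ij}\Big)^2\le\kappa\sum_i\sum_{j\ne i}F_{ij}x_j^2\le\kappa\max_jH_j^2 .$$
So (A.7) implies
$$E\varsigma(G)\preceq\sqrt{\kappa p\rho}+\kappa\sqrt{\log p}. \tag{A.9}$$

For $\|U\|_F\le1$ we have $E'\langle U,G\rangle^2=\|Ag\|^2$, where $g_{ij}=(U_{ij}+U_{ji})d_{ij}$. This vector satisfies
$$\|g\|^2\le2\max_{i<j}F_{ij},\qquad\|g\|_1^2\le2\sum_{i<j}F_{ij}. \tag{A.10}$$
By (A.6), $Ev(G)^2\preceq\log p+p^2\rho/m$.

Set $\Gamma=p^2\log^3p/(sm)$. Apply the second bound in (A.5), and use $k\le\sqrt{sL}$, $p\le sL$ and $\kappa\le4L$. This gives
$$kE\|F-EF\|\preceq sL^{3/2}\sqrt\rho+s\sqrt{L\Gamma\rho}+\sqrt s\,L^{3/2}\log^2p .$$
The last term is $O(s)$, because $L^{3/2}<p^{3/16}$ and $\sqrt s>p^{7/16}$.

Choose $\rho=L^{-3}(1+\Gamma)^{-1}$. Then the other two terms and $k^2\rho$ are each at most $s$. The right side of (A.8) therefore has expectation
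$$O\big(s\log(eL)+s\log(1+\Gamma)\big).$$

It remains to bound $\Gamma$. We always have $\Gamma\le L^2\log^3p$, which proves the claim without Assumption B. For the sharper claim there are three cases.

* If $s\le p/\log p$, then $L\ge\log p$, so $\Gamma\le L^5$.
* If $k^2\ge p\log^2p$, then $\Gamma\le k^4/s^2=L^2$.
* In the critical case, Assumption B allows $m\ge s\log^3p$, so $\Gamma\le L^2$.

In each case $\log(1+\Gamma)\preceq\log(eL)$. ∎

### A.3 Selection from a Random List

The next lemma is a standard oracle inequality, in a form that allows the list to depend on the data. Compare Yang (1999) and Baraud, Giraud and Huet (2014).

**Lemma 4.** *Let $f=A\theta$, let $\hat I$ minimize (3.2) over a possibly random list of labelled models, and put $\hat f=P_{\hat I}y$. With probability at least $1-e^{-x}$,*
$$\|\hat f-f\|^2\le4\|g-f\|^2+36C_I+24x$$
*for every $I$ in the list and every $g$ in its column span.*

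*Proof.* The sum of $e^{-C_I}$ over all labelled models is at most $3e^{-3}(1-e^{-1})^{-2}<1$. Let $\chi_I$ be the norm of the projection of $\varepsilon$ onto the span of $f$ and the columns in $I$. By Gaussian concentration and a union bound, with probability at least $1-e^{-x}$, every labelled model satisfies
$$\chi_I^2\le\big(\sqrt{|I|+1}+\sqrt{2(C_I+x)}\big)^2\le6C_I+4x .$$
The definition of $\hat I$ gives
$$\|\hat f-f\|^2\le\|g-f\|^2+2\langle\varepsilon,\hat f-f\rangle-2\langle\varepsilon,g-f\rangle+12C_I-12C_{\hat I}.$$
The two inner-product terms are at most $\frac12\|\hat f-f\|^2+2\chi_{\hat I}^2$ and $\|g-f\|^2+\chi_I^2$, respectively. Substitute these bounds and rearrange. ∎

### A.4 Completion of the Proofs

We first show that some iterate satisfies
$$\|A(\theta^t-\theta)\|\le C(1+\Lambda), \tag{A.11}$$
with $C$ depending only on $b_1$ and $b_2$.

Suppose that $\|\theta\|\le R_0$. Apply Lemma 2 repeatedly, up to the first $t$ with $R_t<R_*$. The run reaches this index because $R_*>1$. Then $\Omega(\theta^t-\theta)<R_*$, and Lemma 1 gives (A.11).

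Suppose instead that $\|\theta\|>R_0$. Then $\|A\theta\|\ge b_1\|\theta\|\ge2\|y\|$, so
$$\|A\theta\|^2=\langle y,A\theta\rangle-\langle\xi,\theta\rangle\le\tfrac12\|A\theta\|^2+\Lambda\|A\theta\|/b_1. \tag{A.12}$$
Thus $\|A\theta\|\le2\Lambda/b_1$, and (A.11) holds with $t=0$.

Every model of the run has $k_1\le4k$ and $k_2\le2s$. Therefore
$$\binom p{k_1}\le\Big(\frac{ep}k\Big)^{4k},\qquad\binom{K_{\mathcal S}(k_1)}{k_2}\le\Big(\frac{8eK_{\mathcal S}(k)}s\Big)^{2s},$$
and so $C_{I^t}\preceq\Psi(K)$.

By (A.2) and Lemma 1, $\Lambda$ is a $2b_2$-Lipschitz function of $\varepsilon$. Lemma 3 and Gaussian concentration give $\Lambda^2\preceq\Psi(K)+x$ with probability at least $1-e^{-x}$. Without Assumption B, add $s\log\log p$ in the critical case.

Lemma 4 with $I=I^t$ and $g=A\theta^t$ now proves (2.1). The argument applies to any list that contains the models of this run, so it proves all three theorems. ∎

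## Appendix B. Proofs of Theorem 3.2 and Corollary 3.3

In Appendices B and C, let $k$ be the largest integer with $s:=\binom k2\le r_2$. Then
$$2\le k\le r_1,\qquad r_2/3\le s\le r_2,\qquad k^2\le4r_2 .$$
Let $V$ be $b_2^{-1}$ times the submatrix of $A$ formed by the interactions in Condition $D_N$. Its singular values lie in $[b_1/b_2,1]$. If $W\sim N(\nu,I)$ and $g\sim N(0,I_n)$ is independent of $W$, then
$$y=VW+(I-VV^\top)^{1/2}g\sim N(V\nu,I_n). \tag{B.1}$$

For a $k$-subset $T$ of the $N$ covariates, let $\nu_T$ equal $\mu$ on the pairs inside $T$ and zero elsewhere. The corresponding coefficient vector $\theta_T=\nu_T/b_2$ has no main effects. Adding arbitrarily small main effects on $T$ puts it in the strong heredity class, so it is a limit of points of that class.

### B.1 The Reduction

We turn edges into Gaussian variables as in Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). We track the truncation through a density ratio instead of total variation. This avoids a logarithmic loss for estimators that satisfy (2.1).

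**Lemma 5.** *Let $\mu>0$, $h\ge0$ and $d=b_1\mu\sqrt s/(3b_2)$. Suppose that a polynomial-time estimator satisfies $P(\|A(\hat\theta-\theta)\|>d)\le\eta$ throughout the strong heredity class. With $\Phi$ the standard normal distribution function, put*
$$q=\Phi(h)\exp(-\mu h-\mu^2/2).$$
*Then the planted clique problem $(N,k,q)$ has a polynomial-time test with total error at most $\eta+\eta\,\Phi(h)^{-s}$.*

*Proof.* Let $f_1$ be the density of $N(\mu,1)$ conditioned on $(-\infty,\mu+h]$. Then $qf_1\le\varphi$, so $f_0=(\varphi-qf_1)/(1-q)$ is a density.

Given the graph, draw the $W_{ij}$ independently, from $f_1$ on edges and from $f_0$ on non-edges. Form $y$ by the formula in (B.1) and run the estimator. Declare a clique if $\|A\hat\theta\|>3d/2$.

With no planted clique, $W\sim N(0,I)$, so the error probability is at most $\eta$.

Now suppose that the clique is $T$. We have $\|A\theta_T\|\ge3d$. If $W$ had law $N(\nu_T,I)$, the test would fail with probability at most $\eta$. This follows by approximating $\theta_T$ from within the class, since Gaussian laws are continuous in total variation.

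The actual law of $W$ is $N(\nu_T,I)$ conditioned on an event of probability $\Phi(h)^s$. The error probability is therefore at most $\eta\,\Phi(h)^{-s}$. ∎

### B.2 Proof of Theorem 3.2

For (a) and (b), apply (2.1) with $x=s\log2+3$. Lemma 5 then applies with $\eta=2^{-s}/10$, $h=0$ and any $\mu$ satisfying
$$\mu^2\ge C'(1+R/r_2),$$
where $C'$ is a constant. The resulting test has total error at most $0.2$, at density $q=\frac12e^{-\mu^2/2}$.

If $R/r_2$ is bounded along a subsequence, we can keep $\mu$ and $q$ fixed there. This contradicts (PC). If $R=o(r_2\log(N/r_2))$ along a subsequence, we can arrange $\log(1/q)=o(\log(N/k^2))$. This contradicts (PC+).

For (c), Markov's inequality gives $\eta=1/10$ with $\mu^2=C'(1+R/r_2)$ for a constant $C'\ge1$. Take $h=\sqrt{2\log N}$. For large $N$ we have $q\le1/2$ and $\Phi(h)^s\ge1-s/N\ge1/2$, so the total error is at most $0.3$. If $R=o(r_2\log N)$ along a subsequence, then
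$$\log(1/q)\le\log2+\mu h+\mu^2/2=o(\log N).$$
Since $\log(N/k^2)\asymp\log N$, this contradicts (PC+). ∎

### B.3 Proof of Corollary 3.3

For large $n$, the design satisfies Assumptions A and B and Condition $D_p$. The upper bounds therefore follow from Theorem 3.1.

In (i), $\Psi(r_1^2)\asymp r_2$. If $r_1\succeq\sqrt p$ fails, then $r_2=o(p)$ along a subsequence, and Theorem 3.2(a) applies there.

In (ii), any attainable $R$ satisfies $R\succeq\Psi(r_1^2)\ge r_2$, by the lower bound of Ye and Yang. Suppose that $R=o(\Psi(r_1^2\vee p))$ along a subsequence. By (5.1), $R=o(r_2\log_+(p/r_2))$ there, which also forces $r_2=o(p)$. This contradicts Theorem 3.2(b).

For rates in expectation, use Theorem 3.2(c) when $r_2\le p^{1-\delta}$. When $r_1\succeq\sqrt p$, the lower bound of Ye and Yang suffices. ∎

## Appendix C. Proof of Theorem 3.4

Substitute (B.1) into the normalized fitted values, average over $g$, and apply the left inverse $(V^\top V)^{-1}V^\top$. This gives an estimator $u(W)$ of $\nu$ of degree at most $D$. By Jensen's inequality, its squared risk is at most $(b_2/b_1)^2nE\mathsf L/\sigma^2$.

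Let $T$ be a uniform $k$-subset. Let $R$ be the larger of the risk of $u$ at $0$ and its average risk at $\nu_T$. The risk of a polynomial estimator is continuous in the parameter, so it suffices to show that $R\ge\mu^2s/8$.

Expand $u_e=\sum_{|\alpha|\le D}c_{e,\alpha}h_\alpha(W)$ in orthonormal Hermite polynomials. The risk at zero gives $\sum c_{e,\alpha}^2\le R$. Also $E_\nu h_\alpha=\nu^\alpha/\sqrt{\alpha!}$. By Cauchy–Schwarz, $E\langle u,\nu_T\rangle\le\sqrt{RQ}$, where
$$Q=\sum_e\sum_{|\alpha|\le D}\frac{\big(E\,\nu_{T,e}\,\nu_T^\alpha\big)^2}{\alpha!}=E\Big[X\sum_{i=0}^D\frac{X^i}{i!}\Big],\qquad X=\langle\nu_T,\nu_{T'}\rangle .$$
Here $T'$ is an independent copy of $T$.

If $|T\cap T'|=j$, then $X=\mu^2\binom j2$, and
$$\sum_{i\le D}\frac{X^i}{i!}\le\sum_{i\ge0}\frac{(DX)^i}{(i!)^2}\le e^{2\sqrt{DX}}\le e^{\ell j}.$$
This event has probability at most $\binom kj(k/N)^j\le e^{-\ell j}/j!$. Hence
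$$Q\le\mu^2\sum_{j\ge2}\binom j2\frac1{j!}=\frac{e\mu^2}2 .$$

Expanding the average risk gives
$$R\ge\mu^2s-2\sqrt{RQ}\ge\mu^2s-\sqrt{2eR\mu^2s}.$$
Since $1/8+\sqrt{e/4}<1$, this forces $R\ge\mu^2s/8\ge r_2\ell^2/(48D)$. ∎

## Appendix D. Proof of Theorem 6.1

Write $k=r_1$, $s=r_2$, $L=k^2/s$ and $\Psi=\Psi(k^2)$. Let $\mathbf X$ be the $n\times p$ matrix of covariates. Expectations now include the design. Note that $n\ge s$ and $p\le sL$.

*Step 1: $E\Lambda^2\preceq\Psi$.* The columns of $A$ have unit norm. Step 1 of Lemma 3 therefore handles the main effects, and also the interactions when $L\ge p^{1/8}$.

Assume $L<p^{1/8}$ and take $\rho=L^{-4}$. The columns $\{ij:i\ne j\}$ of $A$ are columns of $\operatorname{diag}(\mathbf x_j)\mathbf X/\sqrt n$. So (A.7) and (A.9) hold given $\mathbf X$, with $\kappa=\|\mathbf X\|^2/n$. The standard bound $E\|\mathbf X\|^2\preceq n+p$ gives $E\kappa\preceq L$. Consequently,
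$$kE\varsigma(G)\preceq sL^{-1/2}+\sqrt s\,L^{3/2}\sqrt{\log p}.$$

If $L\ge\log p$, the first bound in (A.5) gives $kE\|G\|\preceq s$.

If $L<\log p$, then $s>p\log^3p$. The rows of $\mathbf Z$ are independent and isotropic, with squared norm at most $p^2$. The matrix Chernoff inequality (Tropp, 2012) gives $E\|A\|^2\preceq1+p^2(\log p)/n$. By (A.10), $v(G)^2\le2\|A\|^2\max F_{ij}$. Therefore
$$k\,Ev(G)\log^{3/2}p\preceq k\log^2p+\sqrt L\,p\log^{5/2}p\preceq s .$$
The second bound in (A.5) again gives $kE\|G\|\preceq s$. In both cases, (A.8) yields $E\Lambda^2\preceq\Psi$.

*Step 2: inequality (A.3).* We use the small-ball inequality of Mendelson (2015), in the form given by Tropp (2015, Proposition 5.1). Let $z_1,\dots,z_n$ be independent copies of a random vector $z$, and let $\eta_i$ be independent uniform signs. For a set $\mathcal E$ and $\lambda,t>0$, with probability at least $1-e^{-t^2/2}$,
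$$\inf_{u\in\mathcal E}\Big(\sum_i\langle z_i,u\rangle^2\Big)^{1/2}\ge\lambda\sqrt n\inf_{u\in\mathcal E}P(|\langle z,u\rangle|\ge2\lambda)-2E\sup_{u\in\mathcal E}\Big\langle\frac1{\sqrt n}\sum_i\eta_iz_i,u\Big\rangle-\lambda t .$$

Apply this to the rows of $\mathbf Z$, with $\mathcal E=\{u:\|u\|=1,\ \Omega(u)\le100\}$, $\lambda=1/4$ and $t=3$.

For $u\in\mathcal E$, the variable $\langle z,u\rangle$ is a polynomial of degree at most two in independent signs, with second moment 1. Its fourth moment is at most 81 by Bonami's inequality. The Paley–Zygmund inequality then gives $P(|\langle z,u\rangle|\ge1/2)\ge1/144$. Comparing signs with Gaussians bounds the expected supremum by $100\sqrt{\pi/2}\,E\Lambda\preceq\sqrt\Psi$.

If $C_1$ is large enough, it follows that $\inf_{\mathcal E}\|Au\|\ge b:=10^{-3}$ with probability at least $0.98$. On this event (A.3) holds for every $u$, since it is trivial when $\Omega(u)>100\|u\|$.

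*Step 3: conclusion.* By Markov's inequality, $R_*^2\le C_2\Psi$ with probability at least $0.95$ if $C_2$ is large enough. Work on the intersection of this event and the event in Step 2.

If $\|\theta\|\le R_0$, Lemma 2 applies at every step before stopping. It gives $\|\theta^t-\theta\|^2\le R_t^2<C_2\Psi$.

If $\|\theta\|>R_0$, note that $\|A\theta\|\ge b\|\theta\|$, and that $n\ge2/b$ for large $C_1$. The argument in (A.12) gives $R_0<\|\theta\|\le2\Lambda/b^2\le R_*$. The run then stops at $t=0$, with squared error $\|\theta\|^2\le C_2\Psi$. ∎
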